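# Comparing Clusterings – A Linear View

Claude

*Autonomous unpublished manuscript*

## Abstract

This note treats criteria for comparing clusterings as vectors. From this viewpoint we give a short, self-contained proof of Meilă's characterization of the variation of information and of her impossibility theorem for bounded criteria. The original order of deduction is reversed. The impossibility theorem is proved first, without logarithms or monotonicity. The characterization follows by applying it to the difference of two criteria.

## 1. Introduction

This note treats criteria for comparing clusterings as elements of a real vector space. The aim is a simpler proof of the main result of (Meilă, 2005). Consider the symmetric criteria that are aligned with the lattice of partitions and convexly additive, and whose values on uniform clusterings form a non-decreasing function of the number of clusters. The result says that these are multiples of the variation of information, so that none is bounded unless it is zero.

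The original proof resembles the derivation of entropy in (Shannon, 1948, Appendix 2). It obtains a functional equation on the uniform clusterings and solves it by a limiting argument. It then computes the unknown criterion on larger and larger families of pairs, recognizing entropies and conditional entropies along the way. The impossibility theorem comes last and depends on all of this.

The characterization also appears in (Meilă, 2007), and Rossi (2015) discusses its lattice axioms. Related characterizations of information loss (Baez et al., 2011) and of mutual information (Fullwood, 2021) assume continuity and rely on Faddeev's characterization of entropy. The arithmetic step in the original proof is a special case of a theorem of Erdős (1946); for elementary treatments see (Ansorena & Varona, 2007; Leinster, 2021, Section 1.2). Shortening that step alone leaves the reconstruction of the criterion in place.

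We avoid the reconstruction. Once negative values are allowed, two criteria can be subtracted, and the proof reduces to two observations:

- A solution of the axioms that is bounded on the uniform clusterings is zero.
- On the uniform clusterings, a monotone solution stays within a bounded distance of a multiple of the variation of information.

Two ingredients are borrowed. Identities (2) and (3) below are Meilă's. The principle that a bounded quantity which can be doubled must vanish is folklore; it is used, for example, to show that Tate's canonical height is unique. Our contribution is to apply it to criteria, so that one short argument proves the impossibility theorem and also does the work of the characterization.

Section 2 fixes the notation. Sections 3 and 4 state the results and compare the two proofs, and Section 5 records two by-products. The proofs are collected at the end and use no outside result.

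## 2. Clusterings and additive criteria

A *clustering* $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of a finite non-empty data set into non-empty clusters. We write $n$ for the size of the data set and $n_k=|C_k|$. The clustering with one cluster is $\hat 1$, and the clustering into singletons is $\hat 0$. Any clustering with $K$ clusters of equal size is called *uniform* and denoted $\mathcal C_K^U$.

If every cluster of $\mathcal C'$ lies in a cluster of $\mathcal C$, then $\mathcal C'$ *refines* $\mathcal C$. In that case $\mathcal C'_k$ denotes the clustering that $\mathcal C'$ induces on $C_k$. The *join* $\mathcal C\times\mathcal C'$ of any two clusterings consists of the non-empty intersections $C_k\cap C'_{k'}$, and it refines both.

A *criterion* $d$ assigns a real number, of either sign, to every pair of clusterings of the same data set. It is *$n$-invariant* if this number depends only on the proportions $|C_k\cap C'_{k'}|/n$. The first four axioms below are those of (Meilă, 2005).

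**A1 Symmetry.** $\;d(\mathcal C,\mathcal C')=d(\mathcal C',\mathcal C)$.

**A2 Additivity w.r.t. refinement.** $\;d(\hat 0,\mathcal C)+d(\mathcal C,\hat 1)=d(\hat 0,\hat 1)$.

**A3 Additivity w.r.t. the join.** $\;d(\mathcal C,\mathcal C')=d(\mathcal C,\mathcal C\times\mathcal C')+d(\mathcal C',\mathcal C\times\mathcal C')$.

**A4 Convex additivity.** If $\mathcal C'$ refines $\mathcal C$, then
$$d(\mathcal C,\mathcal C')=\sum_{k}\frac{n_k}{n}\,d(\hat 1,\mathcal C'_k),$$
where the $k$-th term is evaluated on the data set $C_k$.

**A5.0 Existence of a scale.** The value $h(K)=d(\hat 1,\mathcal C_K^U)$ depends only on $K$.

We call $d$ *admissible* if it satisfies these five axioms, and we call $h$ its *scale*. Meilă's axiom A5 is A5.0 with $h(K)=\log K$. Her axiom A5.H is A5.0 with $h$ non-decreasing.

All five axioms are homogeneous linear conditions on $d$. Hence **the admissible criteria form a vector space, and the scale depends linearly on the criterion.**

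## 3. The characterization of the variation of information

Logarithms are in base 2; another base would rescale A5 and the quantities below by the same constant. The entropy of a clustering is $H(\mathcal C)=-\sum_k\frac{n_k}{n}\log\frac{n_k}{n}$, and the mutual information is $I(\mathcal C,\mathcal C')=H(\mathcal C)+H(\mathcal C')-H(\mathcal C\times\mathcal C')$. The *variation of information* (Meilă, 2003) is $H(\mathcal C)+H(\mathcal C')-2I(\mathcal C,\mathcal C')$, that is,
$$d_{VI}(\mathcal C,\mathcal C')=2H(\mathcal C\times\mathcal C')-H(\mathcal C)-H(\mathcal C').\tag{1}$$

**Theorem 1** (Meilă, 2005, Theorems 1 and 6)

*(a) The criterion $d_{VI}$ is non-negative and admissible, with scale $\log K$.*

*(b) If $d$ is admissible and its scale $h$ is non-decreasing, then $d=h(2)\,d_{VI}$.*

*In particular, $d_{VI}$ is the only criterion satisfying A1–A5.*

## 4. An impossibility result that implies the characterization

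Theorem 1(b) will be deduced from the following statement, which assumes neither monotonicity nor non-negativity.

**Theorem 2** *An admissible criterion whose scale is bounded is identically zero.*

For the pair $(\hat 1,\mathcal C_K^U)$, each of the $K$ proportions equals $1/K$. Thus $n$-invariance implies A5.0, and we obtain the impossibility theorem.

**Corollary 3** (Meilă, 2005, Corollary 7) *No non-zero criterion satisfying A1–A4 is both $n$-invariant and bounded.*

The original statement also assumes a non-decreasing scale, and it leaves the exclusion of $d=0$ implicit. Theorem 2 of (Meilă, 2005), which rules out the scale $1-1/K$ by a separate calculation, is another special case of our Theorem 2.

The table compares the two proofs. Numbers in the middle column refer to (Meilă, 2005).

| Task | Original proof | Present proof |
|---|---|---|
| $d_{VI}$ satisfies the axioms | Results of (Meilă, 2003) and the chain rule for conditional entropy | Read off one formula |
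| Product rule for $h$ | Equations (25)–(30) | The same argument |
| Use of monotonicity | Lemma 8: an auxiliary exponent, rounding and a limit | $K$ lies between consecutive powers of 2 |
| From the scale to all pairs | Equations (14)–(21): compute $d$ in terms of entropies and conditional entropies | Sums of zeros are zero |
| Impossibility | Requires the whole characterization | Direct, from $h(K^2)=2h(K)$ |

## 5. Other hypotheses and other metrics

Nothing in this section is needed for the results above.

The distances in (Meilă, 2005) are non-negative by definition. For them, the monotonicity hypothesis can be dropped from the characterization as well.

**Proposition 4** *A non-negative admissible criterion has a non-decreasing scale, and is therefore a multiple of $d_{VI}$.*

This is a counterpart for clusterings of the theorem of Daróczy and Kátai (1970) that a non-negative information function agrees with Shannon's at rational arguments. We prove it by the standard tensor power trick.

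The last step in the proof of Theorem 2, from $h=0$ to $d=0$, does not use the values of the weights in A4. Applied to a difference of two criteria with the weights $n_k^2/n^2$, it gives the uniqueness in Meilă's characterization of the Mirkin metric. Likewise, A3 and A4 force two criteria to coincide once they agree on all pairs $(\hat 1,\mathcal C)$. This is the uniqueness in her characterization of the van Dongen metric.

## 6. Conclusion

The impossibility theorem was found as a consequence of the characterization of $d_{VI}$, but it is the more elementary of the two results. When it is stated for criteria of either sign, it becomes a uniqueness principle: two admissible criteria whose scales differ by a bounded amount are equal. Entropy is then needed only to exhibit one non-zero solution of the axioms.

## Proofs

**Proof of Theorem 2.** Let $d$ be any admissible criterion. On a set of $m$ points, $\hat 0$ is uniform, so $d(\hat 1,\hat 0)=h(m)$. By A1 and A2, and then by A4 applied to the refinement $\hat 0$ of $\mathcal C$,
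$$d(\hat 1,\mathcal C)=d(\hat 1,\hat 0)-d(\mathcal C,\hat 0)=h(n)-\sum_k\frac{n_k}{n}\,h(n_k).\tag{2}$$
For $K$ clusters of $M$ points each, this reads
$$h(KM)=h(K)+h(M).\tag{3}$$

Now suppose that $s=\sup_K|h(K)|$ is finite. Since $2|h(K)|=|h(K^2)|\le s$ for all $K$, we have $2s\le s$, so $h=0$. Then $d$ vanishes on all pairs $(\hat 1,\mathcal C)$ by (2), hence on all pairs $(\mathcal C,\mathcal C')$ with $\mathcal C'$ refining $\mathcal C$ by A4, hence on all pairs by A3. ∎

**Proof of Theorem 1(a).** Put $L(\mathcal C)=\sum_k n_k\log n_k$, so that $H(\mathcal C)=\log n-L(\mathcal C)/n$. Then (1) takes the familiar form
$$n\,d_{VI}(\mathcal C,\mathcal C')=L(\mathcal C)+L(\mathcal C')-2L(\mathcal C\times\mathcal C').$$
This expression is symmetric, and it is non-negative because refining a clustering cannot increase $L$. When $\mathcal C'$ refines $\mathcal C$ it equals $L(\mathcal C)-L(\mathcal C')$. Each of A2 and A3 follows by adding two such differences. A4 holds because
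$$L(\mathcal C)-L(\mathcal C')=\sum_k\big[L(\{C_k\})-L(\mathcal C'_k)\big]=\sum_k n_k\,d_{VI}(\hat 1,\mathcal C'_k).$$
Finally, $d_{VI}(\hat 1,\mathcal C_K^U)=\log n-\log(n/K)=\log K$. ∎

**Proof of Theorem 1(b).** Let $c=h(2)$. By (3), $h(2^j)=cj$ for all $j\ge0$, and $c\ge h(1)=0$. If $2^j\le K<2^{j+1}$, then by monotonicity both $h(K)$ and $c\log K$ lie in $[cj,\,cj+c]$. The admissible criterion $d-c\,d_{VI}$ therefore has a scale bounded by $c$ in absolute value. By Theorem 2 it is zero. ∎

**Proof of Proposition 4.** Given $m\le n$, divide $n$ points into as many clusters of size $m$ as possible. Fewer than $m$ points remain; make them singletons. Since $d\ge0$ and $h\ge 0$, identity (2) gives
$$h(n)\ge(1-m/n)\,h(m).$$
For $M<K$ and a positive integer $t$, take $m=M^t$ and $n=K^t$. Using (3) and dividing by $t$, we get $h(K)\ge\big(1-(M/K)^t\big)h(M)$. Letting $t\to\infty$ yields $h(K)\ge h(M)$, and Theorem 1(b) applies. ∎

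## References

Ansorena, J. L., & Varona, J. L. (2007). On a theorem of Erdős concerning additive functions. *Crux Mathematicorum*, *33*, 294–296.

Baez, J. C., Fritz, T., & Leinster, T. (2011). A characterization of entropy in terms of information loss. *Entropy*, *13*, 1945–1957.

Daróczy, Z., & Kátai, I. (1970). Additive zahlentheoretische Funktionen und das Mass der Information. *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica*, *13*, 83–88.

Erdős, P. (1946). On the distribution function of additive functions. *Annals of Mathematics*, *47*, 1–20.

Fullwood, J. (2021). An axiomatic characterization of mutual information. arXiv:2108.12647.

Leinster, T. (2021). *Entropy and diversity: The axiomatic approach.* Cambridge University Press.

Meilă, M. (2003). Comparing clusterings by the variation of information. *Proceedings of the Sixteenth Annual Conference on Computational Learning Theory.* Springer.

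Meilă, M. (2005). Comparing clusterings – an axiomatic view. *Proceedings of the 22nd International Conference on Machine Learning.*

Meilă, M. (2007). Comparing clusterings – an information based distance. *Journal of Multivariate Analysis*, *98*, 873–895.

Rossi, G. (2015). Weighted paths between partitions. arXiv:1509.01852.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal*, *27*, 379–423, 623–656.
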